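\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Pairing Proof of Monotone Improvement for Information-Geometric Optimization with a Surrogate Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate-assisted evolution strategies commonly trust a surrogate as long as its Kendall rank correlation with the objective stays above a threshold. Akimoto (GECCO 2022) found an explicit threshold above which the rank-$\mu$ update CMA-ES decreases the expected value of a convex quadratic objective. The proof relies on a refined Chebyshev sum inequality and on the fourth moment of a Gaussian quadratic form. We give a short, self-contained proof that uses neither. Sorting the population is at least as good as sorting it within fixed pairs, and the objective difference within a pair is the inner product of two independent Gaussian vectors. These two observations yield the theorem under its original hypotheses, with an interval of admissible thresholds at least twice as long. The accompanying theorems for general sampling distributions and for the Pearson correlation are also proved.
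\end{abstract}

\section{Introduction}

The covariance matrix adaptation evolution strategy (CMA-ES) \cite{rankmu} minimizes a black-box function $f:\R^d\to\R$ by moving a Gaussian distribution toward the best of its own samples. Only the order of the samples enters the update. An expensive $f$ can therefore be replaced by a cheap surrogate $g$ that orders them in nearly the same way. In practice, the agreement is monitored through Kendall's rank correlation $\tau$ \cite{lq}.

Akimoto \cite{source} analyzed this practice within information-geometric optimization (IGO) \cite{igo}. For a general family of distributions, a large $\tau$ guarantees descent under the assumption that the update based on $f$ itself descends sufficiently \cite[Theorem~4.2]{source}. The main theorem \cite[Theorem~5.2]{source} removes this assumption for Gaussian distributions and convex quadratic objectives, and gives a threshold that depends only on the recombination weights.

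The difficult step is to bound the gain from ranking. In \cite{source}, the gain is written as a covariance between $f$ and a polynomial in its quantile. The polynomial is shown to be monotone, and the covariance is split into two factors by an improved Chebyshev sum inequality \cite[Theorem~21]{ode}. One factor is evaluated by \cite[Proposition~23]{ode}. The other is bounded by a fourth-moment inequality \cite[Proposition~22]{ode}, after which the quadratic form is diagonalized and its moments are computed. Our question is the following: \emph{can the gain be read off from two samples instead?}

The answer is yes. Our contributions are these.
\begin{itemize}
\item We bound the gain of the whole population by that of disjoint pairs, using only the rearrangement inequality (Lemma~\ref{lem:pair}). This replaces the monotonicity argument, the Chebyshev inequality, and the evaluation of the first factor.
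\item We bound the gain of one pair by factoring a difference of squares (Lemma~\ref{lem:gauss}). This replaces the fourth-moment inequality, the diagonalization, and the moment computation.
\item We deduce the main theorem with better constants (Theorem~\ref{thm:main}). Its proof involves no Fisher matrix and no moment of order above two.
\item We recover the other three theorems of \cite{source} (Theorems~\ref{thm:general} and~\ref{thm:pearson}).
\end{itemize}
The comparison of $g$ with $f$ in Sections~\ref{sec:decrease}, \ref{sec:kendall} and~\ref{sec:pearson} is a condensed form of Akimoto's argument. We prove it in full, so that no result of \cite{source} or \cite{ode} is assumed.

\section{Information-Geometric Optimization}

We study a single iteration. The current parameter $\theta\in\Theta$ and the surrogate $g$ are fixed, and all expectations are conditional on them. The sampling distribution $P_\theta$ has a Lebesgue density $p(x;\theta)$. The candidates $x_1,\dots,x_\lambda$, where $\lambda\geq2$, and two auxiliary points $X,Y$ are independent draws from $P_\theta$. As in \cite{source}, ties are excluded almost surely by the following standing assumption.

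\begin{assumption}\label{asm:ties}
The functions $f$ and $g$ are measurable, and each of their level sets is Lebesgue null.
\end{assumption}

\paragraph{Update with and without a Surrogate.}
Fix real weights $w_1,\dots,w_\lambda$. Set $W_i=w_k$ if $x_i$ has the $k$th smallest value of $f$ among the candidates, and define $\tilde W_i$ in the same way from $g$. For a scalar or vector function $h$, write
\[
R_f[h]=\sum_{i=1}^{\lambda}W_i\,h(x_i),\qquad
R_g[h]=\sum_{i=1}^{\lambda}\tilde W_i\,h(x_i).
\]
Let $F_\theta=\E[\nabla_\theta\ln p(X;\theta)\nabla_\theta\ln p(X;\theta)^\T]$ be the Fisher matrix, assumed invertible, and let $s(x)=F_\theta^{-1}\nabla_\theta\ln p(x;\theta)$. The exact IGO direction is $\Delta_f=R_f[s]$. With a surrogate, the direction is $\Delta_g=R_g[s]$, and the next parameter is $\theta^+=\theta+\alpha\Delta_g$ for a learning rate $\alpha>0$.

\paragraph{Gaussian Update.}
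For $P_\theta=\mathcal N(m,C)$ with $\theta=(m,C)$ and $C$ positive definite, IGO is the rank-$\mu$ update CMA-ES \cite{cmang,igo}:
\begin{equation}\label{eq:cma}
m^+=m+\alpha\sum_{i=1}^{\lambda}\tilde W_i z_i,\qquad
C^+=C+\alpha\sum_{i=1}^{\lambda}\tilde W_i(z_iz_i^\T-C),\qquad z_i=x_i-m.
\end{equation}

\section{Decrease of the Expected Objective}\label{sec:decrease}

Progress is measured by $J(\theta)=\E[f(X)]$. To compare the two rankings, introduce the quantiles $p_f(x)=\Pr[f(Y)<f(x)]$ and $p_g(x)=\Pr[g(Y)<g(x)]$, the polynomial
\[
u(p)=\lambda\sum_{k=1}^{\lambda}w_k\binom{\lambda-1}{k-1}p^{k-1}(1-p)^{\lambda-k},
\]
and the quantities
\[
K_w=\E\bigl[\bigl(u(p_g(X))-u(p_f(X))\bigr)^2\bigr],\qquad N_w=\lambda^2\max_k w_k^2 .
\]
For a symmetric positive semidefinite matrix $H$, put $\norm{v}_H^2=v^\T Hv$.

\begin{lemma}\label{lem:cs}
Let $h(X)$ be square integrable. For scalar and vector $h$, respectively,
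\begin{align}
\E[R_g[h]]&\leq\E[R_f[h]]+K_w^{1/2}\,\E[h(X)^2]^{1/2},\label{eq:first}\\
\E[\norm{R_g[h]}_H^2]&\leq N_w\,\E[\norm{h(X)}_H^2].\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:cs}.\end{proof}

For a general family of distributions, the hypotheses of \cite{source} are as follows. They are not needed for the main theorem.

\begin{assumption}\label{asm:general}
The function $J$ is continuously differentiable, and $\theta^+\in\Theta$ almost surely. There is a symmetric positive semidefinite $H$ such that $J(\theta+\delta)\leq J(\theta)+\nabla J(\theta)^\T\delta+\frac12\norm{\delta}_H^2$ whenever $\theta+\delta\in\Theta$. The number $a=-\nabla J(\theta)^\T\E[\Delta_f]$ is positive and satisfies $a\geq\beta N_w\Tr(F_\theta^{-1}H)$ for a constant $\beta>0$.
\end{assumption}

Under this assumption, write $\kappa=(\nabla J(\theta)^\T F_\theta^{-1}\nabla J(\theta))^{1/2}/a$.

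\begin{proposition}\label{prop:general}
If Assumption~\ref{asm:general} holds and $\kappa K_w^{1/2}\leq\gamma<1$, then
\begin{equation}\label{eq:general}
\E[J(\theta^+)]-J(\theta)\leq\Bigl(-\alpha\beta(1-\gamma)+\frac{\alpha^2}{2}\Bigr)N_w\Tr(F_\theta^{-1}H).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:general}.\end{proof}

\section{Kendall's Rank Correlation}\label{sec:kendall}

Let $\mathcal D$ be the event that $f$ and $g$ order $X$ and $Y$ in opposite ways. The population Kendall correlation is the probability of agreement minus that of disagreement. In the absence of ties, it equals
\[
\tau(\theta)=1-2\Pr[\mathcal D].
\]
Let $L_u=\max_{0\leq p\leq1}\abs{u'(p)}$ be the Lipschitz constant of $u$.

\begin{lemma}\label{lem:kendall}
We have $K_w\leq L_u^2(1-\tau(\theta))/2$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:kendall}.\end{proof}

This already gives \cite[Theorem~4.2]{source}.

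\begin{theorem}\label{thm:general}
Let Assumption~\ref{asm:general} hold and let $\tau(\theta)\geq\bar\tau$. If $\gamma=\kappa L_u((1-\bar\tau)/2)^{1/2}$ is less than $1$, then \eqref{eq:general} holds.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:kendall} gives $\kappa K_w^{1/2}\leq\gamma$, so Proposition~\ref{prop:general} applies.
\end{proof}

\section{Case Study: Convex Quadratic Objectives}\label{sec:cq}

In this section, $w_1\geq\dots\geq w_\lambda$ and $w_1>w_\lambda$. Negative weights are allowed. Note that $L_u>0$, since $u(0)=\lambda w_1>\lambda w_\lambda=u(1)$. Define
\[
S_w=\sum_{k\leq\lambda/2}(w_k-w_{\lambda+1-k}),\qquad
M_w=\sum_{k=1}^{\lambda}w_k\Bigl(1-\frac{2k}{\lambda+1}\Bigr).
\]
Our proof produces $S_w$, while the theorem in \cite{source} is stated with $M_w$. Grouping the terms $k$ and $\lambda+1-k$ shows that
\begin{equation}\label{eq:ms}
0<M_w=\sum_{k\leq\lambda/2}(w_k-w_{\lambda+1-k})\Bigl(1-\frac{2k}{\lambda+1}\Bigr)\leq S_w .
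\end{equation}

The first lemma reduces the population to two samples. It holds for every sampling density.

\begin{lemma}\label{lem:pair}
If $f(X)$ is integrable, then
\[
\E\bigl[R_f[f-J(\theta)]\bigr]\leq-\tfrac12S_w\,\E\abs{f(X)-f(Y)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:pair}.\end{proof}

Now let $P_\theta=\mathcal N(m,C)$ and $f(x)=\frac12\norm{x-x^*}_A^2$, where $A\neq0$ is symmetric positive semidefinite. As a nonconstant polynomial, $f$ has null level sets. Its mean is\footnote{The matrix $C^+$ is positive definite if, for instance, all $w_k\geq0$ and $\alpha\sum_kw_k<1$. We take \eqref{eq:J} as the definition of $J$ for every symmetric matrix, so that Theorem~\ref{thm:main} needs no such restriction.}
\begin{equation}\label{eq:J}
J(m,C)=f(m)+\tfrac12\Tr(CA).
\end{equation}
The second lemma bounds the expected gap between two samples.

\begin{lemma}\label{lem:gauss}
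The standard deviation $\sigma$ of $f(X)$ satisfies
\[
\E\abs{f(X)-f(Y)}\geq\frac{2\sigma}{3}\qquad\text{and}\qquad\sigma\geq\frac{\Tr(CA)}{\sqrt{2d}}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:gauss}.\end{proof}

We can now state the main theorem. By \eqref{eq:ms}, the choice $M=M_w$ is allowed, and it gives \cite[Theorem~5.2]{source} with its original constants.

\begin{theorem}\label{thm:main}
Let the weights and the convex quadratic $f$ be as above, and let $g$ be measurable with null level sets. Choose $0<M\leq\sqrt2\,S_w$ and $\bar\tau\in\bigl(1-\frac{M^2}{9L_u^2},1\bigr]$. For every $\theta=(m,C)$ with $\tau(\theta)\geq\bar\tau$ and every $\alpha>0$, the update \eqref{eq:cma} satisfies
\begin{equation}\label{eq:main}
\E[J(\theta^+)]-J(\theta)\leq\Bigl(-\alpha\beta(1-\gamma)+\frac{\alpha^2}{2}\Bigr)N_w\Tr(CA),
\end{equation}
where
\[
\beta=\frac{M}{6\sqrt d\,N_w},\qquad\gamma=\frac{3L_u(1-\bar\tau)^{1/2}}{M}<1 .
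\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The expected objective thus decreases whenever $\alpha<2\beta(1-\gamma)$. Taking $M=\sqrt2S_w$ instead of $M_w$ lengthens the interval for $\bar\tau$ by the factor $2S_w^2/M_w^2\geq2$. For example, let $\lambda$ be even, and give weight $2/\lambda$ to the better half of the population and $0$ to the rest. Then $S_w=1$ and $M_w=\lambda/(2\lambda+2)$, so the factor exceeds $8$.

We close the section by comparing with earlier arguments. Without a surrogate and with an infinite population, monotone improvement was proved for the expected objective in \cite{cmang} and for a quantile in \cite{quantile}. The Chebyshev and fourth-moment route was developed by Akimoto, Auger and Hansen \cite{ode} for a finite population and isotropic Gaussians, and was extended to full covariance matrices in \cite{source}. Kimura and Akimoto \cite[Proposition~1 and Lemma~4]{kimura} take the same route in their recent convergence analysis of infinite-population IGO. In both \cite{source} and \cite{kimura}, the moment computation yields $\E\abs{f(X)-f(Y)}\geq\sqrt2\,\sigma/3$, which Lemma~\ref{lem:gauss} improves.

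The tools that replace this route are classical. The rearrangement inequality is in \cite[Section~10.2]{hlp}. Passing to the sum and difference of two Gaussian copies is the usual way to decouple a Gaussian chaos; see \cite[Section~3.2]{lt}. Our coordinatewise use of Jensen's inequality is the standard device for extending Khintchine-type inequalities to bilinear forms. What we contribute is the reduction to pairs, and the observation that after it these tools suffice.

\section{Pearson Correlation of the Weights}\label{sec:pearson}

Suppose that $u$ is not constant, and let $\rho(\theta)$ be the Pearson correlation of $u(p_f(X))$ and $u(p_g(X))$. By Assumption~\ref{asm:ties}, $f(X)$ and $g(X)$ have continuous distribution functions, so $p_f(X)$ and $p_g(X)$ are uniform on $[0,1]$. Their images under $u$ therefore have the same mean and the same variance $U_u=\int_0^1u^2-(\int_0^1u)^2$. Hence $K_w$ is the variance of the difference of these images, that is,
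\begin{equation}\label{eq:pearson}
K_w=2U_u(1-\rho(\theta)).
\end{equation}
This gives \cite[Theorems~6.2 and~6.3]{source}, the latter for $M=M_w$.\footnote{The condition $\gamma<1$ in (i) is not printed in \cite[Theorem~6.2]{source}, but it is a hypothesis of the proposition from which that theorem is deduced. It cannot be dropped. In the setting of Section~\ref{sec:cq}, take $g=-f$ and $\bar\rho=-1$. Lemma~\ref{lem:pair} applied to $-f$, together with \eqref{eq:exact}, shows that the left side of \eqref{eq:general} is at least $c\alpha$ for some $c>0$. This exceeds the right side when $\alpha$ and $\beta$ are small.}

\begin{theorem}\label{thm:pearson}
Let $\rho(\theta)\geq\bar\rho$.
\begin{enumerate}
\item[(i)] If Assumption~\ref{asm:general} holds and $\gamma=\kappa(2U_u(1-\bar\rho))^{1/2}$ is less than $1$, then \eqref{eq:general} holds.
\item[(ii)] In the setting of Section~\ref{sec:cq}, let $0<M\leq\sqrt2\,S_w$ and $\bar\rho>1-M^2/(36U_u)$. Then \eqref{eq:main} holds with $\beta=M/(6\sqrt d\,N_w)$ and $\gamma=6(U_u(1-\bar\rho))^{1/2}/M$.
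\end{enumerate}
\end{theorem}
\begin{proof}
For (i), insert \eqref{eq:pearson} into Proposition~\ref{prop:general}. For (ii), the proof of Theorem~\ref{thm:main} uses the hypothesis on $\tau$ only through $\gamma<1$ and $K_w^{1/2}\leq\gamma M/(3\sqrt2)$. Both hold here, the second by \eqref{eq:pearson}.
\end{proof}

\section{Conclusion}

The monotone improvement of the surrogate-assisted rank-$\mu$ update can be proved by looking at two samples. The loss caused by the surrogate is controlled by the probability that it misorders them, and the gain from ranking is controlled by their expected objective gap. On a quadratic function, this gap is the absolute value of a conditionally normal variable.

Some limitations of \cite{source} remain. We do not claim that the enlarged threshold interval is optimal. The hypothesis concerns the population correlation, which an algorithm can only estimate. Finally, although Lemma~\ref{lem:pair} applies to general objectives, Lemma~\ref{lem:gauss} and the exact expansion of $J$ use the quadratic structure.

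\appendix
\section{Proofs}

The main theorem depends on all of the subsections below except Appendix~\ref{pf:general}.

\subsection{Proof of Lemma~\ref{lem:cs}}\label{pf:cs}

Given $x_i$, the number of candidates with a smaller value of $g$ is binomial with parameters $\lambda-1$ and $p_g(x_i)$. Thus $\E[\tilde W_i\mid x_i]=u(p_g(x_i))/\lambda$, and likewise for $f$. Summing over $i$ gives
\[
\E[R_g[h]]-\E[R_f[h]]=\E\bigl[\bigl(u(p_g(X))-u(p_f(X))\bigr)h(X)\bigr],
\]
and \eqref{eq:first} follows from the Cauchy--Schwarz inequality. The same inequality gives
\[
\norm{R_g[h]}_H^2\leq\Bigl(\sum_kw_k^2\Bigr)\sum_i\norm{h(x_i)}_H^2 .
\]
Taking expectations proves \eqref{eq:second}, because $\lambda\sum_kw_k^2\leq N_w$.\qed

\subsection{Proof of Proposition~\ref{prop:general}}\label{pf:general}

We have $\E[s(X)s(X)^\T]=F_\theta^{-1}$. Hence \eqref{eq:first} with $h=\nabla J(\theta)^\T s$ gives
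\[
\nabla J(\theta)^\T\E[\Delta_g]\leq-a+K_w^{1/2}\kappa a\leq-(1-\gamma)\beta N_w\Tr(F_\theta^{-1}H),
\]
and \eqref{eq:second} with $h=s$ gives $\E[\norm{\Delta_g}_H^2]\leq N_w\Tr(F_\theta^{-1}H)$. Put $\delta=\alpha\Delta_g$ in Assumption~\ref{asm:general} and take expectations.\qed

\subsection{Proof of Lemma~\ref{lem:kendall}}\label{pf:kendall}

Up to a null set, the events $\{f(Y)<f(X)\}$ and $\{g(Y)<g(X)\}$ differ exactly on $\mathcal D$. Their conditional probabilities given $X$ are $p_f(X)$ and $p_g(X)$, so
\[
(p_g(X)-p_f(X))^2\leq\abs{p_g(X)-p_f(X)}\leq\Pr[\mathcal D\mid X].
\]
Since $u$ is $L_u$-Lipschitz, $K_w\leq L_u^2\Pr[\mathcal D]=L_u^2(1-\tau(\theta))/2$.\qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{pf:pair}

Let $y_i=f(x_i)-J(\theta)$, listed in the order of sampling. These variables are independent and have mean zero. The sum $\sum_iW_iy_i$ matches larger weights with smaller values. By the rearrangement inequality, no other matching of the weights with the $y_i$ has a smaller sum.

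Compare it with the following matching. For each $k\leq\lambda/2$, put $k'=\lambda+1-k$, and give $w_k$ to the smaller of $y_k,y_{k'}$ and $w_{k'}$ to the larger. This pair contributes
\[
\frac{w_k+w_{k'}}{2}\,(y_k+y_{k'})-\frac{w_k-w_{k'}}{2}\,\abs{y_k-y_{k'}},
\]
which has mean $-\frac12(w_k-w_{k'})\,\E\abs{f(X)-f(Y)}$. If $\lambda$ is odd, the remaining term $w_{(\lambda+1)/2}\,y_{(\lambda+1)/2}$ has mean zero. Summing over $k$ proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{pf:gauss}

Factoring the difference of squares gives $f(X)-f(Y)=\xi^\T Z$, where
\[
\xi=C^{-1/2}\,\frac{X-Y}{\sqrt2},\qquad Z=C^{1/2}A\,\frac{X+Y-2x^*}{\sqrt2}.
\]
The vectors $X-Y$ and $X+Y$ are jointly Gaussian and uncorrelated. Hence $\xi\sim\mathcal N(0,I)$ is independent of the Gaussian vector $Z$. Given $Z$, the variable $\xi^\T Z$ has law $\mathcal N(0,\norm{Z}^2)$, so
\begin{equation}\label{eq:two}
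\E\abs{f(X)-f(Y)}=\sqrt{2/\pi}\;\E\norm{Z},\qquad
2\sigma^2=\E[(f(X)-f(Y))^2]=\E[\norm{Z}^2].
\end{equation}

Each coordinate $Z_j$ is distributed as $b+c\zeta$, with constants $b\in\R$ and $c\geq0$ and with $\zeta\sim\mathcal N(0,1)$. Averaging over the sign of $\zeta$ gives
\[
\E\abs{Z_j}=\E\max\{\abs b,c\abs\zeta\}\geq\max\bigl\{\abs b,c\sqrt{2/\pi}\bigr\},
\]
and so $\E[Z_j^2]=b^2+c^2\leq(1+\frac\pi2)(\E\abs{Z_j})^2$. Jensen's inequality for the norm of $(\abs{Z_1},\dots,\abs{Z_d})$ gives $\sum_j(\E\abs{Z_j})^2\leq(\E\norm Z)^2$. By \eqref{eq:two},
\[
2\sigma^2\leq\Bigl(1+\frac\pi2\Bigr)(\E\norm Z)^2=\Bigl(1+\frac\pi2\Bigr)\frac\pi2\,\bigl(\E\abs{f(X)-f(Y)}\bigr)^2 .
\]
The last constant is less than $9/2$, which proves the first claim.

For the second claim, $Z$ has covariance $B^2$, where $B=C^{1/2}AC^{1/2}$ is symmetric. Therefore
\[
2\sigma^2\geq\Tr(B^2)\geq\sum_jB_{jj}^2\geq\frac{(\Tr B)^2}{d},
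\]
and $\Tr B=\Tr(CA)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $h=f-J(\theta)$ and $v=\sum_i\tilde W_iz_i$. By \eqref{eq:J}, we have $h(x_i)=\nabla f(m)^\T z_i+\frac12(\norm{z_i}_A^2-\Tr(CA))$. Substituting \eqref{eq:cma} into \eqref{eq:J} thus gives the identity
\begin{equation}\label{eq:exact}
\begin{split}
J(\theta^+)-J(\theta)
&=\alpha\nabla f(m)^\T v+\frac{\alpha^2}{2}\norm v_A^2+\frac\alpha2\sum_i\tilde W_i\bigl(\norm{z_i}_A^2-\Tr(CA)\bigr)\\
&=\alpha R_g[h]+\frac{\alpha^2}{2}\norm v_A^2 .
\end{split}
\end{equation}
Applying \eqref{eq:second} to $x\mapsto x-m$ with $H=A$ gives $\E[\norm v_A^2]\leq N_w\Tr(CA)$.

For the linear term, note that $\E[h(X)^2]=\Var f(X)=\sigma^2$. Lemmas~\ref{lem:pair} and~\ref{lem:gauss} give $\E[R_f[h]]\leq-S_w\sigma/3\leq-M\sigma/(3\sqrt2)$, and Lemma~\ref{lem:kendall} gives $K_w^{1/2}\leq\gamma M/(3\sqrt2)$. Using \eqref{eq:first}, and then $\gamma<1$ and $\sigma\geq\Tr(CA)/\sqrt{2d}$, we obtain
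\[
\E[R_g[h]]\leq-(1-\gamma)\frac{M\sigma}{3\sqrt2}\leq-(1-\gamma)\frac{M\Tr(CA)}{6\sqrt d}=-\beta(1-\gamma)N_w\Tr(CA).
\]
Taking expectations in \eqref{eq:exact} proves \eqref{eq:main}.\qed

\end{document}
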